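# SHARP MOMENT AND TAIL BOUNDS FOR ITERATED RANDOM FUNCTIONS AT THE EDGE OF $L^p$ CONTRACTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study sums of Lipschitz functions of a stationary chain generated by random maps that contract in $L^2$ at rate $1-s$ and in $L^p$, $p>2$, at rate $1-r$. For sample sizes $n\ge 1/s$ we find the exact worst-case order of the $L^p$ norm of the maximal partial sum. With the other parameters fixed, it is $n^{1/2}+(n/r)^{1/p}$. Under one-step contraction, the Nagaev inequality holds uniformly in $r$, even at $r=0$, where the $p$th moment can be infinite. If the contraction bounds carry a constant factor larger than one, the worst-case tail at $r=0$ gains exactly one logarithm. For the Gaussian ARCH(1) model we obtain an asymptotic equality near the critical moment.

*Key words and phrases:* ARCH model, geometric moment contraction, Kesten exponent, lower bound, Nagaev inequality, Rosenthal inequality.

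## 1. Introduction

Let $S_n$ be a sum of $n$ independent copies of a centered variable $X$, and let $p>2$. The inequalities of Rosenthal (1970) and Nagaev (1979) read

$$\mathbb E|S_n|^p\le C(n\mathbb EX^2)^{p/2}+Cn\mathbb E|X|^p,\qquad \mathbb P(|S_n|\ge x)\le \frac{Cn\mathbb E|X|^p}{x^p}+2\exp\Big(-\frac{cx^2}{n\mathbb EX^2}\Big).$$

Liu, Xiao and Wu (2013) extended both to the maximum $S_n^*=\max_{k\le n}|S_k|$ for causal processes, using the functional dependence measure of Wu (2005). Wu and Wu (2016) refined the tail bound. Li and Wu (2026) showed that the decay exponent $1/2-1/p$ in these results is critical for strong approximation.

Example 1 of Liu, Xiao and Wu (2013) concerns a different boundary. It treats a recursion $X_i=F(X_{i-1},\varepsilon_i)$ whose Lipschitz constant in $L^p$ is $L_p=1-r$ with $r$ small, as happens in ARCH models when $p$ approaches the tail index. For fixed $L_2<1$, their bound is

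$$\|S_n^*\|_p=O\big(n^{1/2}+n^{1/2}r^{-2}\min\{1,(nr)^{1/p-1/2}\}\big).\tag{1.1}$$

For $n\ge1/r$ the second term is $n^{1/p}r^{1/p-5/2}$. Their tail bound also diverges as $r\to0$. We determine how far these bounds can be improved.

The projective inequality of Merlevède and Peligrad (2013) gives $O(n^{1/2}+n^{1/p}\|X_0\|_p)$ in this setting. With the estimate $\|X_0\|_p=O(1/r)$ from Wu and Shao (2004), this is $O(n^{1/2}+n^{1/p}/r)$. Dedecker and Fan (2015) and Dedecker, Doukhan and Fan (2019) proved deviation inequalities for contracting chains under moment conditions on variables that dominate the martingale increments. At $L_p=1$, the theory of Kesten (1973) and Goldie (1991) describes the marginal tails of affine and asymptotically linear recursions. Buraczewski et al. (2013) and Mikosch and Wintenberger (2013) obtained the corresponding large deviations of sums. These last results are asymptotic and rely on regular variation. We know of no earlier bounds of exact order under contraction in mean alone.

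Let $(\mathcal X,d)$ be a complete separable metric space with a marked point $x_0$. Let $F_i=F(\cdot,\varepsilon_i)$, where $F$ is measurable and the $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d. Write $F_{j,k}=F_k\circ\cdots\circ F_{j+1}$, with $F_{k,k}$ the identity. Fix
$$p>2,\qquad K\ge1,\qquad 0<\sigma\le\kappa,\qquad 0<s\le1/2,\qquad 0\le r\le s.$$
We assume that, for all $j<k$ and $x,y\in\mathcal X$,

$$\|d(x_0,F_kx_0)\|_2\le\sigma,\qquad \|d(F_{j,k}x,F_{j,k}y)\|_2\le K(1-s)^{k-j}d(x,y),\tag{1.2}$$

$$\|d(x_0,F_kx_0)\|_p\le\kappa,\qquad \|d(F_{j,k}x,F_{j,k}y)\|_p\le K(1-r)^{k-j}d(x,y).\tag{1.3}$$

For $K=1$ the contraction bounds are the one-step conditions $L_2\le1-s$ and $L_p\le1-r$. By (1.2), the limit $X_k=\lim_{j\to-\infty}F_{j,k}x_0$ exists and is a stationary solution of $X_k=F_kX_{k-1}$. For a 1-Lipschitz function $h$, put $S_n=\sum_{i=1}^n\{h(X_i)-\mathbb Eh(X_i)\}$. Let $\mathcal M_K$ be the class of all such models with the given parameters, and set

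$$v=\frac{\sigma^2}{s^3},\qquad H=\frac{\kappa^p}{s^p}+\frac{\sigma^p}{s^{2p-1}}.$$

Sections 2 and 3 give moment and tail inequalities for $n\ge 1/s$, with lower bounds. Section 4 treats chains started at $x_0$, for which a transition occurs at $p=4$.

## 2. A Rosenthal-type Inequality of Exact Order

Positive constants $c,C$, and those implied by $\asymp$, depend only on $p$ and $K$.

**Theorem 1.** *If $r>0$ and $n\ge1/s$, then*

$$\sup_{\mathcal M_K}\mathbb E(S_n^*)^p\asymp (nv)^{p/2}+nH\,\frac sr.\tag{2.1}$$

*The lower bound holds already for $\mathbb E|S_n|^p$, with affine maps of $\mathbb R$, $h(x)=x$ and $K=1$.*

Thus, with the other parameters fixed, the worst case of $\|S_n^*\|_p$ is $O(\sqrt n)$ exactly when $1/r=O(n^{p/2-1})$. The bound (1.1) gives this rate only for $1/r=O(n^{(p-2)/(5p-2)})$.

Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$, $R_k=d(X_k,x_0)$, and

$$u=\sigma/s,\qquad w=u+\kappa s^{-1/p},\qquad m=\lceil s^{-1}\log(3K)\rceil.$$

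Then $H\asymp s^{1-p}w^p$ and $1/s\le m\le C/s$. Summing the bounds $\|d(F_{j-1,k}x_0,F_{j,k}x_0)\|_2\le K\sigma(1-s)^{k-j}$ shows that $d(x_0,F_{j,k}x_0)$ and $R_k$ have $L^2$ norm at most $Ku$. Hence

$$\mathbb E(R_k^2\mid\mathcal F_j)\le2K^2\{(1-s)^{2(k-j)}R_j^2+u^2\},\qquad j\le k.\tag{2.2}$$

We need three lemmas. The first improves the marginal estimate from $1/r$ to $r^{-1/p}$. The reason is that distant starting times contribute their $p$th moments on nearly disjoint events.

**Lemma 1.** *For every integer $t\ge1$,*

$$\mathbb E\,d(x_0,F_{0,t}x_0)^p\le Cw^p\{1+s\min(t,1/r)\}.$$

*In particular, $\mathbb ER_0^p\le Cw^ps/r$ if $r>0$.*

**Proof.** For nonnegative $a_k$, telescoping gives

$$\Big(\sum_ka_k\Big)^p\le C\sum_k\Big\{a_k^p+a_k\Big(\sum_{j>k}a_j\Big)^{p-1}\Big\}.\tag{2.3}$$

First let $t\le m$. Put $a_k=d(F_{k-1,t}x_0,F_{k,t}x_0)$ and $f=\|\sum_{k=1}^ta_k\|_p<\infty$. We have $\mathbb E(a_k^p\mid\mathcal F_k)\le K^pd(x_0,F_kx_0)^p$, and $(a_j)_{j>k}$ is independent of $\mathcal F_k$. The conditional Hölder inequality and (2.3) give $f^p\le Cm(\kappa^p+\sigma f^{p-1})$. Therefore $\|d(x_0,F_{0,t}x_0)\|_p\le f\le Cw$.

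For general $t$, take $0=t_0<\dots<t_J=t$ with $t_1\le m$ and all other spacings equal to $m$. Now put
$$a_j=d(F_{t_{j-1},t}x_0,F_{t_j,t}x_0),\qquad \rho_j=(1-r)^{t-t_j}.$$
The first step gives $\|a_j\|_p\le Cw\rho_j$.

Let $i<j$. At time $t_{j-1}$, the two trajectories defining $a_i$ are at a distance $\delta$ with
$$\mathbb E\delta\le K^2u(1-s)^{(j-1-i)m}\le Cwe^{-(j-i)}.$$
Given $\mathcal F_{t_{j-1}}$, the $L^p$ norm of $a_i$ is at most $K\rho_j\delta$, while $a_j$ is independent of this $\sigma$-field. Hence

$$\mathbb E(a_ia_j^{p-1})\le Cw^p\rho_j^pe^{-(j-i)}.$$

Since $(\sum_{j>i}a_j)^{p-1}\le C\sum_{j>i}(j-i)^{2p}a_j^{p-1}$, (2.3) yields

$$\mathbb E\Big(\sum_ja_j\Big)^p\le Cw^p\sum_j\rho_j^p\le Cw^p\min\{J,1+1/(rm)\}.$$

This proves the first claim. Fatou's lemma gives the second. ∎

Given Lemma 1, the upper bound in (2.1) could also be deduced from Merlevède and Peligrad (2013). We use instead a tail estimate that also serves in Sections 3 and 4. It follows the good-$\lambda$ tradition of Burkholder (1973); see also Giraudo (2019). Let $N=\lceil n/m\rceil\le2ns$, $Z_0=R_0$, and

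$$Z_j=u+R_{(j-1)m}+R_{jm}+\frac1m\sum_{k=(j-1)m+1}^{jm}R_k\quad(j\ge1),\qquad Z^*=\max_{0\le j\le N}Z_j.$$

**Lemma 2.** *Under (1.2), for $n\ge1/s$ and $x>0$,*

$$\mathbb P(S_n^*\ge x)\le Ce^{-cx^2/(nv)}+C\sum_{k\ge0}e^{-c2^{k/2}}\,\mathbb P(Z^*>csx2^{-k}).\tag{2.4}$$

**Proof.** The variable $G_k=\mathbb E(S_{Nm}-S_k\mid\mathcal F_k)$ is a centered $(K/s)$-Lipschitz function of $X_k$, so $|G_k|\le K(R_k+Ku)/s$. Similarly, $|h(X_k)-\mathbb Eh(X_k)|\le R_k+Ku$.

The sequence $M_j=c_0s(S_{jm}+G_{jm}-G_0)$ is a martingale for $\mathcal G_j=\mathcal F_{jm}$. Put $D_j=M_j-M_{j-1}$, $D_0=0$ and $Y_j=R_{jm}^2$. By (2.2) and $2K^2(1-s)^{2m}\le1/4$, a small choice of $c_0$ gives

$$|D_j|\le Z_j,\qquad Y_j\le Z_j^2,\qquad \mathbb E(D_j^2+Y_j\mid\mathcal G_{j-1})\le Y_{j-1}/2+b_0,$$

where $b_0=Cu^2$. Moreover, $sS_n^*\le C(M^*+Z^*)$, where $M^*=\max_{j\le N}|M_j|$.

Let $y>0$ and $0<\lambda\le1/(2y)$. From $e^a\le1+a+a^2$ for $a\le1$, we get

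$$\mathbf 1_{\{Z_j\le y\}}e^{\pm\lambda D_j+2\lambda^2Y_j}\le1\pm\lambda D_j+4\lambda^2(D_j^2+Y_j).$$

This also holds when $Z_j>y$, because the right side is always positive. Its conditional mean is at most $\exp(2\lambda^2Y_{j-1}+4\lambda^2b_0)$. So, for each $i$,

$$\mathbf 1_{\{Z_i,\dots,Z_j\le y\}}\exp\{\pm\lambda(M_j-M_i)+2\lambda^2Y_j-4\lambda^2b_0(j-i)\},\qquad j\ge i,$$

is a nonnegative supermartingale with initial value below 2. Its maximal inequality, with $\lambda=\min\{z/(8Nb_0),1/(2y)\}$, gives

$$\mathbb P\big(\exists j\in[i,N]:|M_j-M_i|\ge z,\ Z_i,\dots,Z_j\le y\ \big|\ \mathcal G_i\big)\le4\exp\Big\{-\min\Big(\frac{z^2}{16Nb_0},\frac z{4y}\Big)\Big\}.\tag{2.5}$$

Suppose that $z^2\ge Nb_0$, and choose the integer $L$ with $2^L\le z^2/(Nb_0)<2^{L+1}$. For $0\le k\le L$, let $\tau_k$ be the first $j\le N$ with $Z_j>z2^{-k}$, or $N+1$ if there is none. Put $\tau_{L+1}=0$.

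On $\{Z^*\le z\}$, the intervals $[\tau_{k+1},\tau_k)$ partition $\{0,\dots,N\}$. If the $k$th interval is nonempty, then $|D_{\tau_{k+1}}|\le z2^{-k}$. Let $\Delta_k$ be the maximum of $|M_j-M_{\tau_{k+1}}|$ over this interval, or zero if it is empty. Then $M^*\le2z+\sum_k\Delta_k$.

Consequently, $M^*\ge10z$ forces $Z^*>z$, or $\Delta_L\ge z$, or $\Delta_k\ge z2^{-k/4}$ for some $k<L$. The last event requires $\tau_{k+1}\le N$. Applying (2.5) on each event $\{\tau_{k+1}=i\}$, we obtain

$$\mathbb P(M^*\ge10z)\le\mathbb P(Z^*>z)+4e^{-z^2/(16Nb_0)}+4\sum_{k\ge0}e^{-2^{k/2}/16}\,\mathbb P(Z^*>z2^{-k-1}).$$

This is trivial when $z^2<Nb_0$. Take $z=csx$ and use $Nb_0\le Cs^2nv$. ∎

The third lemma gives lower bounds that do not depend on the centering.

**Lemma 3.** *Let $\Phi$ be a real function of independent arguments. For finitely many $j$, suppose that argument $j$ lies in each of two disjoint sets $E_j^-,E_j^+$ with probability at least $\eta_j$. Suppose that moving it from $E_j^-$ to $E_j^+$ always raises $\Phi$ by at least $\delta>0$. If $\eta=\sum_j\eta_j>0$, then for every real $a$,*

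$$\mathbb P(|\Phi-a|\ge\delta/2)\ge c\min(1,\eta),\tag{2.6}$$

$$\mathbb P(|\Phi-a|\ge t\delta)\ge c\min(1,\eta)e^{-Ct^2/\eta},\qquad 0\le t\le\eta/2.\tag{2.7}$$

**Proof.** Declare argument $j$ free with probability $2\eta_j$. Generate a free argument by drawing one value from its conditional law on each of $E_j^\pm$, and choosing between them with a fair bit. Draw the other arguments from their residual laws. By the Paley–Zygmund inequality, the number $\nu$ of free arguments satisfies $\mathbb P(\nu\ge\eta)\ge c\min(1,\eta)$.

Condition on everything but the bits, and let $B$ be their sum. Then $\Phi=\delta B+g$, where $g$ is nondecreasing in the bits. Let $\mu$ be a median of $g$. Two increasing events, or two decreasing events, of independent bits are nonnegatively correlated (Harris (1960)). Hence each of the events $\pm(\Phi-\mu-\delta\nu/2)\ge t\delta$ has probability at least $\mathbb P(B\ge\nu/2+t)/2$. One of them implies $|\Phi-a|\ge t\delta$.

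For $\nu\ge1$, the binomial probability is at least $1/4$ at $t=1/2$. It is at least $ce^{-Ct^2/\nu}$ for $0\le t\le\nu/2$, by the standard binomial tail estimate. ∎

**Proof of Theorem 1.** Lemma 1 gives $\mathbb E(Z^*)^p\le CNw^ps/r$. Integrating (2.4) against $px^{p-1}dx$ proves the upper bound.

For the lower bound take $\mathcal X=\mathbb R$, $x_0=0$, $h(x)=x$, and

$$X_i=A_i(X_{i-1}+B_i),\qquad\text{so that}\qquad \sum_{i=1}^nX_i=\sum_{i=1}^n\sum_{k\le i}B_kA_k\cdots A_i.\tag{2.8}$$

Here $(A_i)$ and $(B_i)$ are independent nonnegative i.i.d. sequences. The model is in $\mathcal M_1$ if $\|A_0\|_2\le1-s$, $\|A_0\|_p\le1-r$, $\|B_0\|_2\le\sigma$ and $\|B_0\|_p\le\kappa$.

We use growth with random resets, as in the bubble model of Blanchard and Watson (1982):

$$\mathbb P(A_0=\alpha)=\beta=1-\mathbb P(A_0=0),\qquad\beta=(1-s)^{2p/(p-2)},\quad\alpha=(1-r)\beta^{-1/p}.\tag{2.9}$$

Then $\|A_0\|_p=1-r$, $\|A_0\|_2=(1-r)(1-s)$ and $1-\beta\ge s$. Also $\alpha,\beta\in[e^{-Cs},e^{Cs}]$. Put $\ell=\lfloor1/s\rfloor$.

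*The first term.* Let $B_i=\sigma$. Divide $\{1,\dots,n\}$ into $\lfloor n/\ell\rfloor$ segments of length $\ell$ and a remainder. Call position $a$ of a segment *central* if $\min(a,\ell+1-a)\ge\ell/4$. At least $\ell/2$ positions are central.

Apply Lemma 3 with the segments as arguments. Let $E^+$ mean that no $A_i$ in the segment vanishes, and $E^-$ that $A_i$ vanishes at some central position $a$. Both events have probability at least $c$. Passing from $E^-$ to $E^+$ lowers no term of (2.8). It raises every term with $k\le a\le i$ inside the segment from zero to at least $c\sigma$. We may thus take $\delta\asymp\sigma/s^2$ and $\eta\asymp ns$. By (2.7),

$$\mathbb P(|S_n|\ge x)\ge ce^{-Cx^2/(nv)},\qquad0<x\le cn\sigma/s.\tag{2.10}$$

Since $n\sigma/s\ge\sqrt{nv}$, this gives $\mathbb E|S_n|^p\ge c(nv)^{p/2}$.

*The second term.* Keep (2.9). Let $B_i=(\sigma+J\chi_i)/2$, where $\chi_i$ is Bernoulli with mean $(\kappa/J)^p$. Choose $J\ge\max(\kappa,8u)$ so large that $\kappa^pJ^{2-p}\le\sigma^2$. The model is then in $\mathcal M_1$, and $\mu_k=\mathbb EX_k$ satisfies $cu\le\mu_k\le u$.

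Let $\mathcal H_k=\sigma(A_i,B_i:i\ge k)$ and $\Pi_{k,i}=A_{k+1}\cdots A_i$. For $k\le n$,

$$\mathbb E(S_n\mid\mathcal H_k)-\mathbb E(S_n\mid\mathcal H_{k+1})=\xi_kW_k,$$

where the factors
$$\xi_k=A_k(\mu_{k-1}+B_k)-\mu_k,\qquad W_k=\sum_{i=\max(k,1)}^n\Pi_{k,i}$$
are independent. Burkholder's (1973) square function inequality gives

$$\mathbb E|S_n|^p\ge c\,\mathbb E\Big(\sum_k\xi_k^2W_k^2\Big)^{p/2}\ge c\sum_k\mathbb E|\xi_k|^p\,\mathbb EW_k^p.$$

With probability at least $s$ we have $\xi_k=-\mu_k$. With probability at least $\beta(\kappa/J)^p$ we have $\xi_k\ge J/8$. Thus $\mathbb E|\xi_k|^p\ge csw^p$.

Put $T=1/r$, so that $T\ge\ell\ge2$. There are at least $cnT$ pairs $(k,i)$ with

$$3n/4\le i\le n,\qquad T/4\le i-k+1\le T/2.\tag{2.11}$$

For such a pair, $W_k$ has at least $\ell/4$ terms with index at most $i$. None of them vanishes if $\Pi_{k,i}\ne0$, so $W_k\ge c\ell\,\Pi_{k,i}$. Therefore

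$$\mathbb E(\Pi_{k,i}W_k^{p-1})\ge c\ell^{p-1}(1-r)^{p(i-k)}\ge cs^{1-p}.$$

Since $W_k^p=\sum_i\Pi_{k,i}W_k^{p-1}$, we conclude that $\mathbb E|S_n|^p\ge cnTs^{2-p}w^p\ge cnHsT$. ∎

**Example 1.** Consider the ARCH model $X_i=\varepsilon_i(a^2+b^2X_{i-1}^2)^{1/2}$ with standard normal $\varepsilon_i$, $a>0$, $0<b<1$ and $h(x)=x$. Here $L_p=\|b\varepsilon_0\|_p$. Let $p_0>2$ solve $L_{p_0}=1$, and put

$$\Pi_i=\prod_{j=1}^ib|\varepsilon_j|,\qquad W=\sum_{i\ge1}\operatorname{sgn}(\varepsilon_i)\Pi_i,\qquad\vartheta=\mathbb E(|1+W|^{p_0}-|W|^{p_0}).$$

The constant $\vartheta$ is a two-sided cluster index in the sense of Mikosch and Wintenberger (2014). The telescoping used below is familiar from that theory.

**Proposition 1.** *We have $0<\vartheta<\infty$. As $n\to\infty$ and $p\uparrow p_0$, at any relative speed,*

$$\mathbb E|S_n|^p\sim(n\mathbb EX_0^2)^{p/2}\,\mathbb E|\varepsilon_0|^p+\vartheta\,n\,\mathbb E|X_0|^p.$$

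*Moreover, $(1-L_p)\mathbb E|X_0|^p$ has a finite positive limit.*

So this model itself attains the order $n^{1/2}+(n/r)^{1/p}$.

**Proof.** Constants may now depend on $a$ and $b$. Define

$$\varphi(x,t)=\frac{|t+x|^p+|t-x|^p}2-|t|^p=\frac{p(p-1)}2x^2\int_{-1}^1(1-|\lambda|)|t+\lambda x|^{p-2}d\lambda.\tag{2.12}$$

Since $W$ is symmetric and has all moments below $p_0$, we have $\vartheta=\mathbb E\varphi(1,W)\in(0,\infty)$ at $p=p_0$.

Let $X_i(x)$ and $S_k(x)$ refer to the chain started at $x\ge0$, and put $g_k(x)=\mathbb E\varphi(x,S_k(x))$. The sign of $X_0$ is independent of $(|X_0|,S_k)$. Stationarity therefore gives

$$\mathbb E|S_{k+1}|^p-\mathbb E|S_k|^p=\mathbb Eg_k(|X_0|).$$

Fix $q$ with $\max(2,p_0-2)<q<p_0$. The identity $X_i(x)=\operatorname{sgn}(\varepsilon_i)\{X_i(0)^2+x^2\Pi_i^2\}^{1/2}$ gives

$$\|S_k(x)-S_k(0)\|_q\le Cx,\qquad\|S_k(x)/x-W\|_q\le C(k/x+L_q^k).$$

Burkholder's inequality gives $\|S_k(0)\|_q\le C\sqrt k$. Hence

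$$g_k(x)\le C(x^p+x^2k^{p/2-1}).\tag{2.13}$$

Let $k\to\infty$ and $p\uparrow p_0$, and write $\gamma^2=\mathbb EX_0^2$. By (2.12) and uniform integrability, $g_k(x)/x^p\to\vartheta$ uniformly over $x>k^2$. For fixed $x$, the martingale central limit theorem and (2.12) give

$$k^{1-p/2}g_k(x)\to\tfrac12p_0(p_0-1)x^2\gamma^{p_0-2}\,\mathbb E|\varepsilon_0|^{p_0-2}.$$

Also $\mathbb E(|X_0|^p;|X_0|\le k^2)=O(k^\epsilon)$ for every $\epsilon>0$, so this term is $o(k^{p/2-1})$.

Use bounded convergence on $\{|X_0|\le M\}$ and (2.13) on $\{M<|X_0|\le k^2\}$, and then let $M\to\infty$. Since $(p_0-1)\mathbb E|\varepsilon_0|^{p_0-2}=\mathbb E|\varepsilon_0|^{p_0}$, we get

$$\mathbb Eg_k(|X_0|)\sim\tfrac12p_0\gamma^{p_0}\mathbb E|\varepsilon_0|^{p_0}\,k^{p/2-1}+\vartheta\,\mathbb E|X_0|^p.$$

Sum over $k<n$. By (2.13), any fixed number of initial terms is negligible.

The last claim follows by dominated convergence from
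$$(1-L_p^p)\mathbb E|X_0|^p=\mathbb E|\varepsilon_0|^p\,\mathbb E\{(a^2+b^2X_0^2)^{p/2}-|bX_0|^p\},$$
where the integrand is positive and $O(1+|X_0|^{p_0-2})$. ∎

## 3. A Nagaev-type Inequality at the Boundary

Unlike the moments, the tails remain controlled at $r=0$. Their order depends on whether $K=1$. Put

$$\Lambda(x)=\min\{s/r,\ \log(e+sx^p/H)\},\qquad s/0=\infty.$$

**Theorem 2.** *Let $0\le r\le s$, $n\ge1/s$ and $x>0$.*

(i) *Every model in $\mathcal M_1$ satisfies*
$$\mathbb P(S_n^*\ge x)\le\frac{CnH}{x^p}+Ce^{-cx^2/(nv)}.\tag{3.1}$$

(ii) *Every model in $\mathcal M_K$ satisfies*
$$\mathbb P(S_n^*\ge x)\le\frac{CnH\Lambda(x)}{x^p}+Ce^{-cx^2/(nv)}.\tag{3.2}$$

(iii) *If $(sx)^{p-2}\ge\kappa^p/\sigma^2$, then*
$$\sup_{\mathcal M_1}\mathbb P(|S_n|\ge x)\ge c\min\Big(1,\frac{nH}{x^p}\Big)+ce^{-Cx^2/(nv)}.$$

(iv) *If $K>1$ and $\kappa=\sigma$, then*
$$\sup_{\mathcal M_K}\mathbb P(|S_n|\ge x)\ge c\min\Big(1,\frac{nH\Lambda(x)}{x^p}\Big)+ce^{-Cx^2/(nv)}.$$

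The extremal models in (iii) and (iv) depend on $x$. A restriction like the one in (iii) is needed even under independence, since Chebyshev's inequality is better when $\kappa$ is very large.

In Example 1, (3.1) applies with $p=p_0$, although $\mathbb E|X_0|^{p_0}=\infty$. It fails there for every $p>p_0$, because $\mathbb P(|X_1|>x)$ has order $x^{-p_0}$ (Goldie (1991)). Thus the bound $1$ in the condition $L_p\le1$ cannot be raised.

Part (i) rests on a Lyapunov function with a lower-order correction.

**Lemma 4.** *Let $K=1$. There is a constant $C_1$ such that $V(a)=a^p+2C_1wa^{p-1}$ satisfies*

$$\mathbb E\{V(R_k)\mid\mathcal F_{k-1}\}\le V(R_{k-1})+Csw^p.\tag{3.3}$$

*For the stationary chain, $\mathbb E(R_0^2;R_0>y)\le Cw^py^{2-p}$ for all $y>0$.*

**Proof.** Write $R=R_{k-1}$. Then $R_k\le AR+B$, where $B=d(x_0,F_kx_0)$ and $A=d(F_kX_{k-1},F_kx_0)/R$, with $A=0$ if $R=0$. In the proof of (3.3), all expectations are conditional on $\mathcal F_{k-1}$.

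We have $\mathbb EA\le1-s$ and $\mathbb EA^p\le1$. Hölder's inequality gives
$$g:=1-\mathbb EA^{p-1}\ge1-(1-s)^{1/(p-1)}\ge s/p.$$
The function $(p-1)a^p-pa^{p-1}+1$ is nonnegative for $a\ge0$ and exceeds $(p/2-1)a^p$ for $a\ge2$. Its mean at $A$ is at most $pg$. Hence

$$\mathbb E(A^p;A\ge2)\le Cg.\tag{3.4}$$

Also $\mathbb EB^q\le sw^q$ for $q=1$ and $q=p$, and so for $q=p-1$.

We use $(a+b)^q\le a^q+C(a^{q-1}b+b^q)$ for $q=p$ and $q=p-1$. By (3.4),
$$\mathbb E(A^{p-1}B)\le2^{p-1}sw+(Cg)^{1-1/p}s^{1/p}w\le Cgw.$$
Therefore

$$\mathbb ER_k^p\le R^p+C_1gwR^{p-1}+Csw^p.\tag{3.5}$$

For $q=p-1$ and $\delta>0$, Young's inequality gives
$$(AR)^{q-1}B\le(2R)^{q-1}B+\delta(AR)^q\mathbf 1_{\{A\ge2\}}+C_\delta B^q.$$
By (3.4) and Young's inequality again, the mean of the right side is at most $C\delta gR^q+C_\delta sw^q$. For small $\delta$ this yields

$$\mathbb ER_k^{p-1}\le(1-g/2)R^{p-1}+Csw^{p-1}.$$

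Multiplying by $2C_1w$ and adding (3.5) proves (3.3).

For the second claim, first let $y\ge C_2w$, with $C_2$ so large that $y^p\ge V(2w)$. Put
$$U(a)=\min\{V(a),\,y^p+y^{p-2}a^2\},\qquad \Omega=\{V(R_0)>y^p+y^{p-2}R_0^2\}.$$
On $\Omega$ we have $R_0\ge2u$. By Minkowski's inequality and convexity, $\mathbb E(R_1^2\mid\mathcal F_0)\le(1-s)R_0^2+su^2$. Using this on $\Omega$, and (3.3) off $\Omega$, we get

$$\mathbb E\{U(R_1)\mid\mathcal F_0\}\le U(R_0)+Csw^p-\tfrac12sy^{p-2}R_0^2\mathbf 1_\Omega.$$

Now $\mathbb EU(R_1)=\mathbb EU(R_0)<\infty$, and $\Omega\supset\{R_0>2^{1/(p-2)}y\}$. This proves the claim for thresholds above $Cw$. For smaller thresholds it follows from $\mathbb ER_0^2\le w^2$. ∎

**Proof of Theorem 2.** (i) Let $y\ge w$. Split each $R_k$ in $Z_j$ according to whether it exceeds $y$. By Lemma 4, $Z_j\le4y+Z_j'$ with $\mathbb E(Z_j')^2\le Cw^py^{2-p}$. Chebyshev's inequality gives $\mathbb P(Z^*>5y)\le CN(w/y)^p$, which is trivial for $y<w$. Insert this in (2.4).

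(ii) Lemma 1 gives $\mathbb P(Z_j>y)\le C(w/y)^ps/r$. For the logarithmic bound, let $y\ge w$ and $t=\lceil ps^{-1}\log(ey/w)\rceil$. Write
$$R_k\le d(x_0,F_{k-t,k}x_0)+d(X_k,F_{k-t,k}x_0).$$
By Lemma 1, the first term has $p$th moment at most $Cw^p\log(ey/w)$. The second has $L^2$ norm at most $K^2w(w/y)^p$. Minkowski's and Markov's inequalities give $\mathbb P(Z_j>3y)\le C(w/y)^p\log(ey/w)$. Apply (2.4), using $(sx/w)^p\asymp sx^p/H$.

(iii) We use the model (2.8), the segments of length $\ell$, and (2.6). In both constructions the $\chi_i$ are i.i.d. Bernoulli with mean $\pi\le s$. Let $E^-$ mean that all $\chi_i$ in a segment vanish, and $E^+$ that $\chi_i=1$ at some central position. Both have probability at least $c\ell\pi$, so we may take $\eta\ge cn\pi$.

First let $A_i=1-s$ and $B_i=J\chi_i$, with $J=Csx$ and $\pi=\min\{s,(\kappa/J)^p\}$. The restriction on $x$ ensures that $\|B_0\|_2\le\sigma$. The gain from $E^-$ to $E^+$ is at least $cJ\ell\ge2x$ when $C$ is large. Hence
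$$\mathbb P(|S_n|\ge x)\ge c\min\{1,n\kappa^p/(sx)^p\}.$$

Next put $t=xs^2/\sigma$, $J=\max(1,Ct)$ and $\pi=sJ^{-p}$. Let $B_i=\sigma$ and $A_i=\alpha'(1+J\chi_i)$, where $\alpha'$ is chosen so that $\|A_0\|_p=1-s$. Since $\mathbb E(1+J\chi_0)^p\le1+2^ps$, we have $\alpha'\ge e^{-Cs}$. The gain is at least $cJ\sigma\ell^2\ge2x$. Hence, for every $x>0$,

$$\mathbb P(|S_n|\ge x)\ge c\min(1,nst^{-p}).\tag{3.6}$$

These two bounds give the polynomial term. For $x\le cn\sigma/s$, the Gaussian term is (2.10). For larger $x$ we have $e^{-x^2/(nv)}\le e^{-ct}\le C\min(1,t^{-p})$, and (3.6) suffices. So the Gaussian lower bound holds for every $x>0$.

(iv) Keep $t=xs^2/\sigma$. Now $H/x^p\asymp st^{-p}$ and $\Lambda=\Lambda(x)\le C\log(e+t)$. Only the polynomial term needs proof. By (3.6), we may assume that $\Lambda$ exceeds a large constant.

Let $X_i$ follow (2.8) and (2.9) with $B_i=\sigma$. Add a second coordinate

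$$X_i'=(1-s)^2X_{i-1}'+\epsilon\chi_i\Gamma(X_{i-1},U_i),\qquad\Gamma(a,U)=\min\{(aU^{-1/p}-y)_+,\,y\}.$$

Here $\chi_i$ is Bernoulli with mean $s$, $U_i$ is uniform on $(0,1)$, and all inputs are independent. Use the $\ell^1$ metric on $\mathbb R^2$ and $x_0=(0,0)$, and let $h$ be the second coordinate.

We first check that the model is in $\mathcal M_K$. The derivative of $\Gamma$ in $a$ equals $U^{-1/p}$ when $a>0$ and $(a/2y)^p<U<(a/y)^p$, and is zero otherwise. Its $p$th moment is at most $p\log2$. Thus, whatever the value of $y>0$,
$$\|\Gamma(a,U)-\Gamma(\bar a,U)\|_p\le2|a-\bar a|.$$

Let $(q,\rho)$ be $(2,1-s)$ or $(p,1-r)$, and start two trajectories at $(a,a')$ and $(\bar a,\bar a')$. After $k$ steps their first coordinates differ in $L^q$ by at most $\rho^k|a-\bar a|$. Conditioning on $(\chi_i)$ and using Minkowski's inequality, their second coordinates differ in $L^q$ by at most

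$$\rho^k|a'-\bar a'|+4\epsilon\rho^k|a-\bar a|\,\Big\|\sum_{j\ge0}(1-s)^j\chi_j\Big\|_q.$$

The last norm is at most $C$, since the exponential of the sum has mean at most $e^2$. So the model is in $\mathcal M_K$ for a small $\epsilon$ depending only on $p$ and $K$. Fix this $\epsilon$, and take $y=C_3sx=C_3ut$ with $C_3\ge1$ large.

Put $\tau=\lfloor c_1\Lambda/s\rfloor$, with $c_1\le1$ so small that $\alpha^j\le(e+t)^{1/2}$ for $0\le j\le\tau$. As $\Lambda$ is large, $2\ell\le\tau\le1/r$ and $t\ge e$.

Let $\nu_i$ be the number of consecutive nonzero $A$'s ending at time $i$. Then $\mathbb P(\nu_i=j)=(1-\beta)\beta^j$ and $X_i=\sigma\sum_{j=1}^{\nu_i}\alpha^j$. For a small $c_2\le1$,

$$\tilde X_i:=c_2u\alpha^{\nu_i}\mathbf 1_{\{\ell\le\nu_i\le\tau\}}\le X_i,\qquad\mathbb E\tilde X_i^p\ge cu^ps\sum_{j=\ell}^\tau(1-r)^{pj}\ge cu^p\Lambda.$$

Condition on $(A_i)$. Apply (2.6) to the arguments $(\chi_i,U_i)$, $1\le i\le n/2$, with
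$$E_i^-=\{\chi_i=0\},\qquad E_i^+=\{\chi_i=1,\ U_i\le(\tilde X_{i-1}/2y)^p\}.$$
On $E_i^+$ we have $\Gamma(X_{i-1},U_i)=y$, so the gain is at least $c\epsilon y/s\ge2x$. Hence

$$\mathbb P(|S_n|\ge x)\ge c\,\mathbb E\min(1,\Xi),\qquad\Xi=s\sum_{1\le i\le n/2}(\tilde X_{i-1}/2y)^p.$$

Here $\mathbb E\Xi\ge cns\Lambda t^{-p}$. Each term of $\Xi$ is at most $st^{-p/2}$, and terms more than $\tau$ apart are independent. So $\operatorname{var}\Xi\le(2\tau+1)st^{-p/2}\mathbb E\Xi\le C\mathbb E\Xi$. The Cauchy–Schwarz inequality now gives

$$\mathbb E\min(1,\Xi)\ge\mathbb E\frac\Xi{1+\Xi}\ge\frac{(\mathbb E\Xi)^2}{\mathbb E\Xi+\mathbb E\Xi^2}\ge c\min(1,\mathbb E\Xi).$$

This proves (iv). ∎

## 4. Extension to Non-stationary Processes

Now let the maps $F_i$ be independent, not necessarily identically distributed, and satisfy (1.2) and (1.3). Start the chain at $X_0=x_0$, and define $S_n$ as before. Let $\mathcal M_K^0$ be the resulting class.

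**Theorem 3.** *If $0\le r\le s$ and $n\ge1/s$, then*

$$\sup_{\mathcal M_K^0}\mathbb E(S_n^*)^p\asymp(nv)^{p/2}+nHs\min(n,1/r).\tag{4.1}$$

*The lower bound is attained by i.i.d. affine maps that do not depend on $n$. Inequality (3.1) holds on $\mathcal M_1^0$, and (3.2) holds on $\mathcal M_K^0$.*

At $r=0$, with the other parameters fixed, the order in (4.1) is $n^{p/2}+n^2$. Thus $\|S_n^*\|_p=O(\sqrt n)$ holds for every chain in the critical class if and only if $p\ge4$.

**Proof.** Put $T=\min(n,1/r)$. The proofs of (2.2), the first claim of Lemma 1, Lemma 2 and (3.3) use neither stationarity nor identical distributions. Lemma 1 gives $\mathbb ER_k^p\le Cw^psT$ for $k\le Nm$. Integrating (2.4) proves the upper bound in (4.1).

For the lower bound, use the two models from Theorem 1, with the inner sum in (2.8) restricted to $k\ge1$. The proof of (2.10) is unchanged. With the present $T$, every pair in (2.11) has $k>n/4\ge\ell/4$. Hence
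$$\mu_k\ge\frac\sigma2\sum_{j=1}^k(\alpha\beta)^j\ge cu,$$
and the same count gives $\mathbb E|S_n|^p\ge cnHsT$.

If $K=1$, then (3.3) makes $V(R_k)+C(Nm-k)sw^p$, $0\le k\le Nm$, a nonnegative supermartingale. Since $R_0=0$, we get $\mathbb P(\max_{k\le Nm}R_k>y)\le Cns(w/y)^p$. Together with (2.4), this gives (3.1).

For general $K$, repeat the proof of Theorem 2(ii), leaving $R_k$ unsplit when $k\le t$. ∎
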